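\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\om}{^{\otimes m}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Contraction Rate for Divide and Conquer Bayesian Density Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
\cite{su} estimates a density by splitting the sample, fitting a Dirichlet process mixture of normals with a fractional prior to each subset, and averaging the posterior draws. The main theorem there gives the minimax rate, up to a logarithmic factor, in Wasserstein distance. We give a short self-contained proof. It rests on one elementary inequality: the marginal likelihood dominates the likelihood of a normal mixture, sample by sample, up to an explicit factor. This inequality controls both the denominator and the numerator of the posterior, so tests, covering numbers, the stick-breaking sieve and Dirichlet small ball estimates are not needed. The bound holds almost surely and in mean square, with a smaller power of the logarithm. Two requirements on the prior that are implicit in the original argument are made explicit, and examples show that the theorem fails if either is dropped.
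\end{abstract}

\noindent\underline{\bf Some Key Words}: Bayesian density estimation, Dirichlet process mixture, Divide and conquer, Marginal likelihood, Posterior contraction rate.

\section{Introduction}

When a sample is too large for one posterior computation, it can be cut into $J$ subsets of size $m=n/J$ that are analyzed in parallel. \cite{scott} proposed giving each subset the prior raised to the power $1/J$. \cite{su} carried this proposal over to Dirichlet process mixtures of normals. Theorem 2 of that paper states that, for $J\asymp\log n$ and a $\beta$-smooth true density, the average of the subset posterior draws converges at the rate $n^{-\beta/(2\beta+1)}$ times a power of $\log n$.

The proof in \cite{su} modifies that of \cite{stg}, and we know of no other. Written out in full, it needs the general contraction theorem of \cite{ggv} with the tests behind it, a stick-breaking sieve with bounds on its entropy and remaining mass, an approximation by finite normal mixtures, and a lower bound on the prior mass of a Kullback--Leibler neighborhood. The last of these uses the Dirichlet small ball estimate of \cite{gv07}.

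Several general methods avoid part of this work. If the likelihood is raised to a power below one, prior mass alone gives convergence \citep{wh,zhang,bpy}, but the procedure studied here tempers the prior and keeps the full likelihood. For the ordinary posterior, \cite{zhang} and \cite{wlp} replace tests by sums of powers of prior masses over a covering of the model. Recently \cite{bw} obtained consistency for normal mixtures without entropy conditions, by bounding the likelihood ratio on sets where the posterior concentrates.

Our route is to bound the density of the posterior with respect to the prior by a quantity $B$ that does not involve the data (Lemma \ref{dom}). At one good finite mixture, this bound is the required lower bound on the marginal likelihood. At a general mixture, it lets us trade a small power of the likelihood for a small power of $B$, after which the short calculation known for tempered likelihoods applies. The bound is a mixture version of the individual-sequence bounds for Dirichlet codes in data compression \citep{kt,hutter}, and its double use is the contribution of this note. We still need to approximate the true density by a finite mixture. For this we give a condensed and complete version of the construction of \cite{krv}, \cite{djvz} and \cite{stg}, followed by local moment matching \citep{gv01,gv07,mwy}.

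Section \ref{model} describes the procedure. Section \ref{theory} states the results and derives the main theorem from a bound for one subset, and Section \ref{disc} is a brief discussion. The bound for one subset is proved in the Appendix. The Supplementary Material contains two counterexamples, which the proof does not use.

{\bf Notations}. We write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density, $\mathrm{DP}(M,G)$ for the Dirichlet process with concentration $M$ and base probability $G$, and $f\om(\bx)=\prod_{i=1}^mf(x_i)$. The law with density $f_0$ is $P_0$, and $P_0\psi=\int\psi f_0$. The positive constants $c$ and $C$ may change from line to line. They depend on $f_0$ and on the original prior, but never on $m$ or $J$.

\section{Model Specification}\label{model}

\subsection{Dirichlet process mixtures of Normal prior}

Let $X_1,\ldots,X_n$ be independent with density $f_0$ on $\mathbb R$. They are divided, without regard to their values, into subsets $\bX_1,\ldots,\bX_J$ of size $m$. The model consists of the densities $f_{P,\sigma}=\phi_\sigma*P$. The original prior is $\mathrm{DP}(M,G)\times\Pi_\sigma$, where $\Pi_\sigma$ has density $\pi$, and each subset receives the prior
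\[
\Pi_J=\mathrm{DP}(M/J,G)\times\nu,\qquad \nu(d\sigma)=\pi(\sigma)^{1/J}\,d\sigma .
\]
The measure $\nu$ can be infinite, as it is for an inverse gamma $\pi$ and large $J$, so we leave it unnormalized. Note that
\begin{equation}\label{power}
\min(1,\pi)\le\pi^{1/J}\le1+\pi .
\end{equation}
The marginal likelihood $q(\bx)=\int f_{P,\sigma}\om(\bx)\,d\Pi_J$ is positive. For $m\ge2$ it is finite almost everywhere, by \eqref{power} and $f_{P,\sigma}\le1/\sigma$. The subset posterior $\Pi_m(\cdot\mid\bX_j)$ has density $f_{P,\sigma}\om(\bX_j)/q(\bX_j)$ with respect to $\Pi_J$.

\subsection{A combined density estimator}

Draw $f^{[j]}$ from $\Pi_m(\cdot\mid\bX_j)$, independently for $j=1,\ldots,J$. The combined posterior $\overline\Pi_n$ is the distribution, given the data, of $\bar f=J^{-1}\sum_jf^{[j]}$.

\section{Theoretical results}\label{theory}

\subsection{Preliminary definitions}

The Hellinger distance is $h(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $h^2\le2$ for densities. The Wasserstein distance between a distribution $\Xi$ on densities and the point mass at $f_0$ is given by
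\[
W_2^2(\Xi,\delta_{f_0})=\int h^2(f,f_0)\,d\Xi(f).
\]
Let $\beta>0$, $\gamma=\beta/(2\beta+1)$ and $r=\lfloor\beta\rfloor$. For integer $\beta$, either $r=\beta$ or $r=\beta-1$ may be used. A function $f$ belongs to $C^{\beta,L,\tau_0}$ if it has $r$ derivatives and
\[
|f^{(r)}(x+y)-f^{(r)}(x)|\le L(x)e^{\tau_0y^2}|y|^{\beta-r}\qquad(x,y\in\mathbb R).
\]

\subsection{Main theorems}

Each of the following conditions is implied by the condition with the same label in \cite{su}. All constants in them are positive.
\begin{itemize}
\item[(C1)] $1-G([-x,x])\le b_1\exp(-C_1x^{a_1})$ for large $x$.
\item[(C2)] For small $x>0$ and all $t\in(0,1)$,
\[
\Pi_\sigma\{(0,x)\}\le b_2\exp(-C_2x^{-a_2}),\qquad \Pi_\sigma\{[x,x(1+t)]\}\ge b_3t^{a_3}\exp(-C_3/x).
\]
\item[(C3)] $f_0\in C^{\beta,L,\tau_0}$, $P_0(L/f_0)^2<\infty$, $P_0(|f_0^{(k)}|/f_0)^{2\beta/k}<\infty$ for $1\le k\le r$, and $f_0(x)\le b_4\exp(-C_4|x|^\tau)$ for large $|x|$.
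\item[(C4)] $J\asymp\log n$.
\end{itemize}
The lower bound in (C2) follows \cite{stg}, whose conditions \cite{su} adopts. The version printed in \cite{su} has the scale inverted in the exponential, which makes it incompatible with the upper bound.

These conditions alone cannot give the theorem: for instance, (C1) allows $G$ to be a point mass. The original proof relies on two further properties of the prior, which we secure as follows.
\begin{itemize}
\item[(C0)] (a) For some $\kappa\ge1$, $G([x,x+t])\ge b_0t^{a_0}\exp(-C_0|x|^{\kappa\tau})$ for all $x\in\mathbb R$ and $t\in(0,1)$.\\
(b) $\pi$ is bounded near zero.
\end{itemize}
The setting of the original proof is $\kappa=1$. Indeed, Lemma S.1 of \cite{su} requires every Dirichlet parameter to be at least a power of $1/m$, and it is applied to cells of polynomially small length spread over $|x|\lesssim(\log m)^{1/\tau}$. The same requirement appears in the proof of Theorem 4 of \cite{stg}, and \cite{nr} assume a stronger bound of this kind explicitly. Part (b) holds for the inverse gamma prior. We use it only to pass the lower bound in (C2) from $\pi$ to $\pi^{1/J}$, a step asserted in \cite{su}. The Supplementary Material shows that the rate stated there can fail without (b), and that it can fail for large $\kappa$ even when $G$ is normal.

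\begin{thm}\label{sub}
Assume (C0)--(C3), and put
\[
\epsilon_m=m^{-\gamma}(\log m)^{t_0},\qquad t_0=\tfrac12+\gamma\left(\tfrac1\tau+\kappa-\tfrac12\right).
\]
There are constants $C$ and $m_0$ such that, whenever $m\ge m_0$ and $1\le j\le J\le m$,
\[
\Pr\{W_2(\Pi_m(\cdot\mid\bX_j),\delta_{f_0})>C\epsilon_m\}\le3m^{-2}.
\]
\end{thm}

The proof is in the Appendix. The subsets are combined by convexity.

\begin{lemma}\label{comb}
$W_2^2(\overline\Pi_n,\delta_{f_0})\le J^{-1}\sum_{j=1}^JW_2^2(\Pi_m(\cdot\mid\bX_j),\delta_{f_0})$.
\end{lemma}

\begin{proof}
The map $f\mapsto h^2(f,f_0)=2-2\int\sqrt{ff_0}$ is convex, so $h^2(\bar f,f_0)\le J^{-1}\sum_jh^2(f^{[j]},f_0)$. Integrate over the draws.
\end{proof}

\begin{thm}\label{main}
Assume (C0)--(C4). Then
\[
W_2(\overline\Pi_n,\delta_{f_0})\le Cn^{-\gamma}(\log n)^{t_0+\gamma}
\]
almost surely for all large $n$, and the same bound holds for $\{EW_2^2(\overline\Pi_n,\delta_{f_0})\}^{1/2}$. In particular, if $\kappa=1$, or more generally if $\kappa\le5/2+1/\beta$, then in both senses
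\begin{equation}\label{surate}
W_2(\overline\Pi_n,\delta_{f_0})\lesssim n^{-\beta/(2\beta+1)}(\log n)^u
\quad\text{for every}\quad u>\frac32+\frac{1/\tau}{2+1/\beta}+\frac{\beta}{2\beta+1}.
\end{equation}
\end{thm}

\begin{proof}
By Theorem \ref{sub} and Lemma \ref{comb}, $W_2(\overline\Pi_n,\delta_{f_0})\le C\epsilon_m\asymp n^{-\gamma}(\log n)^{t_0+\gamma}$ outside an event of probability at most $3Jm^{-2}\asymp n^{-2}\log^3n$. The Borel--Cantelli lemma gives the almost sure bound, and $W_2^2\le2$ gives the bound in mean square. The threshold in \eqref{surate} equals $3/2+\gamma/\tau+\gamma$, which is at least $t_0+\gamma$ exactly when $\kappa\le5/2+1/\beta$.
\end{proof}

\begin{remark}
Display \eqref{surate} is the conclusion of Theorem 2 of \cite{su}. For $\kappa=1$ our exponent is below its threshold by $1-\gamma/2$. A normal $G$ has $\kappa=\max(1,2/\tau)$, so it satisfies \eqref{surate} for every $\beta$ as soon as $\tau\ge4/5$.
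\end{remark}

\section{Discussions}\label{disc}

Besides standard inequalities, the proof uses Stirling's formula, Carath\'eodory's theorem, the norm of a Hermite polynomial, and the moments and gamma representation of the Dirichlet distribution. The case $J=1$ of Theorem \ref{sub} is the adaptive rate for the ordinary univariate posterior, so the argument also shortens the proof of that result.

Bounding the posterior mean of $h^2$ directly avoids two difficulties in the original argument. First, a bound on $W_2$ needs the posterior mass outside an $\epsilon_m$-ball to be $O(\epsilon_m^2)$ if it is to follow from $h^2\le 2$, whereas a contraction statement only says that this mass tends to zero. Second, Lemma 1 of \cite{su} asserts that $h$ itself is convex. This fails for densities $f,g$ with disjoint supports, where $h\{(f+g)/2,f\}=(2-\sqrt2)^{1/2}>h(g,f)/2$. Lemma \ref{comb} needs only the convexity of $h^2$.

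\section*{Appendix}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Throughout, $m$ is large, $1\le J\le m$ and $\ell=\log m$. By (C3), $f_0$ is bounded and there is an interval $I=[-a,a]$ with $a\asymp\ell^{1/\tau}$ and $P_0(I^c)\le m^{-3}$. Define the bandwidth $s$ by $ms^{2\beta+1}=\ell^{1/\tau+\kappa-1/2}$. Then
\begin{equation}\label{D}
D:=m\epsilon_m^2=m\ell s^{2\beta}=\ell^{1/\tau+1/2+\kappa}/s\ \ge\ m^{1/(2\beta+1)}.
\end{equation}

\subsection{The marginal likelihood dominates every mixture}

Fix an integer $K\ge3/a_2$ and put
\[
\Sigma=[m^{-K},m],\qquad S_\sigma=[\sigma,(1+1/m)\sigma],\qquad R=m^{4K+6}.
\]
Partition the line into intervals $A_k$, called cells, according to the sign of $\mu$ and the integer part of $R\mu^2$, counting $0$ as positive. Two points of one cell satisfy $|\mu-\mu'|\le R^{-1/2}$ and $|\mu^2-\mu'^2|\le R^{-1}$. Hence $|(y-\mu)^2-(y-\mu')^2|\le2\sigma^2/m$ for $y\in I$ and $\sigma\in\Sigma$. Since $\phi_{\sigma'}\ge(\sigma/\sigma')\phi_\sigma$ for $\sigma'\ge\sigma$, such points satisfy
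\begin{equation}\label{cell}
\phi_{\sigma'}(y-\mu')\ge e^{-2/m}\phi_\sigma(y-\mu)\qquad(y\in I,\ \sigma\in\Sigma,\ \sigma'\in S_\sigma).
\end{equation}
Let $\alpha=M/J$ and $\alpha_k=\alpha G(A_k)>0$, and define
\[
B(P,\sigma)=\frac{m^M}{\nu(S_\sigma)}\,H(P),\qquad H(P)=\prod_k\max\left\{1,\frac{mP(A_k)}{\alpha_k}\right\},
\]
where the value $+\infty$ is allowed.

\begin{lemma}\label{dom}
For every probability $P$, every $\sigma\in\Sigma$ and every $\bx\in I^m$,
\[
f_{P,\sigma}\om(\bx)\le B(P,\sigma)\,q(\bx).
\]
\end{lemma}

\begin{proof}
Write $p_k=P(A_k)$ and $(z)_i=z(z+1)\cdots(z+i-1)$. Let $P'\sim\mathrm{DP}(\alpha,G)$. For nonnegative integers $n_k$ with sum $m$, the Dirichlet moment formula reads $E\prod_kP'(A_k)^{n_k}=\prod_k(\alpha_k)_{n_k}/(\alpha)_m$. If $n_k\ge1$, the inequality $z^i\le i!\,e^z$ gives
\[
(mp_k)^{n_k}\le mp_k\,(n_k-1)!\,e^{mp_k}\le\frac{mp_k}{\alpha_k}\,(\alpha_k)_{n_k}\,e^{mp_k}.
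\]
Multiply over these $k$. By Stirling's formula $(e/m)^m(\alpha)_m\le(e/m)^m(M)_m\le Cm^{M-1/2}$, so for large $m$
\begin{equation}\label{coef}
\prod_kp_k^{n_k}\le e^{-2}m^MH(P)\,E\prod_kP'(A_k)^{n_k}.
\end{equation}
Put $\psi_k(y)=\sup_{\mu\in A_k}\phi_\sigma(y-\mu)$. Expand the product over $i$ below, apply \eqref{coef} to each term, and then use \eqref{cell}. For every $\sigma'\in S_\sigma$ this gives
\begin{align*}
f_{P,\sigma}\om(\bx)\le\prod_{i=1}^m\sum_kp_k\psi_k(x_i)
&\le e^{-2}m^MH(P)\,E\prod_{i=1}^m\sum_kP'(A_k)\psi_k(x_i)\\
&\le m^MH(P)\,Ef_{P',\sigma'}\om(\bx).
\end{align*}
Integrate over $\sigma'\in S_\sigma$ with respect to $\nu$.
\end{proof}

\begin{lemma}\label{mom}
With $\theta=1/\{(4K+7)(2\beta+1)\}$, we have $\int_{\sigma\in\Sigma}B^\theta\,d\Pi_J\le e^{CD}$.
\end{lemma}

\begin{proof}
The integral factorizes. For the scale, cut $\Sigma$ into $m^{K+2}$ intervals $U$ of equal length. If $\sigma\in U$, then $S_\sigma\supset U\cap[\sigma,\infty)$, and $\nu(U)\le2$ by \eqref{power}. Therefore
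\[
\int_\Sigma\nu(S_\sigma)^{-\theta}\,\nu(d\sigma)\le\sum_U\int_0^{\nu(U)}z^{-\theta}\,dz\le4m^{K+2}.
\]
For the mixing measure, write $P(A_k)=Z_k/Z$, where the $Z_k$ are independent gamma variables with shapes $\alpha_k$ and unit scale. Their sum $Z$ is gamma with shape $\alpha$ and is independent of the ratios \citep{ferguson}. We have $\Pr(Z\ge1)\ge c\alpha\ge c/m$ and $EZ_k^\theta=\alpha_k\Gamma(\alpha_k+\theta)/\Gamma(\alpha_k+1)\le C\alpha_k$. Since $P(A_k)\le Z_k$ when $Z\ge1$,
\[
\Pr(Z\ge1)\,EH(P)^\theta\le\prod_k\{1+(m/\alpha_k)^\theta EZ_k^\theta\}\le\exp\Big(Cm^\theta\sum_k\alpha_k^{1-\theta}\Big).
\]
The set $\{i\le|\mu|<i+1\}$ consists of $(4i+2)R$ cells, so H\"older's inequality and (C1) give
\[
\sum_k\alpha_k^{1-\theta}\le\sum_{i\ge0}\{(4i+2)R\}^\theta\{MG(|\mu|\ge i)\}^{1-\theta}\le CR^\theta.
\]
Finally, $(mR)^\theta=m^{1/(2\beta+1)}\le D$.
\end{proof}

\subsection{One good finite mixture}

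\begin{lemma}\label{approx}
There is a probability $P_*$ supported on at most $Ca\sqrt\ell/s$ points of $I$ such that $g=f_{P_*,s}$ satisfies $h(g,f_0)\le Cs^\beta$, and $g\ge m^{-2}$ on $I$.
\end{lemma}

\begin{proof}
{\it A signed mixture.} Let $Tf=\sum_{0\le2k\le r}(-s^2/2)^kf^{(2k)}/k!$. On polynomials, convolution with $\phi_s$ is the operator $\exp\{(s^2/2)\,d^2/dx^2\}$, so $\phi_s*Tp=p$ when $p$ has degree at most $r$. Take for $p$ the Taylor polynomial of $f_0$ at $x$ of degree $r$. By (C3) and the mean value theorem,
\begin{equation}\label{taylor}
|(f_0-p)^{(k)}(x+y)|\le L(x)e^{\tau_0y^2}|y|^{\beta-k}\qquad(0\le k\le r).
\end{equation}
Thus $\Delta=\phi_s*Tf_0-f_0$ satisfies $|\Delta(x)|=|\phi_s*T(f_0-p)(x)|\le Cs^\beta L(x)$.

{\it A positive mixture.} On $\{f_0>0\}$ let $\omega$ be the largest of $1$, $(L/f_0)^{1/\beta}$ and $(|f_0^{(k)}|/f_0)^{1/k}$, $1\le k\le r$. Then $P_0\omega^{2\beta}<\infty$ by (C3). Since $\sum_{k\ge1}2^{-k}/k!<1$,
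\[
0\le Tf_0\le2f_0\ \text{ where }s\omega\le1,\qquad|Tf_0|\le2(s\omega)^{2\beta}f_0\ \text{ where }s\omega>1.
\]
Also $Tf_0=0$ almost everywhere on $\{f_0=0\}$, because the derivative of a function vanishes at each of its non-isolated zeros. Let $Q$ be the positive measure with density $Tf_0$ on $I\cap\{f_0>0,\ s\omega\le1\}$ and zero elsewhere. Then
\[
g_1:=\phi_s*Q=f_0+\Delta+\eta,\qquad\|\eta\|_1\le2s^{2\beta}P_0\omega^{2\beta}+2P_0(I^c)\le Cs^{2\beta}.
\]
On $\{f_0>0\}$ we have
\[
(\sqrt{g_1}-\sqrt{f_0})^2\le\min\{|\Delta+\eta|,\ (\Delta+\eta)^2/f_0\}\le2|\eta|+4\Delta^2/f_0,
\]
and the right side has integral at most $Cs^{2\beta}$. To treat the zeros of $f_0$, suppose that $f_0(x)>0=f_0(x+y)$ and put $z=\omega(x)|y|$. Either $z>1$, or \eqref{taylor} with $k=0$ gives $1\le rz+e^{\tau_0}z^\beta$. In both cases $z\ge c$, so
\[
\int_{\{f_0=0\}}g_1\le C\iint f_0(x)\phi_s(y)\{\omega(x)|y|\}^{2\beta}\,dy\,dx\le Cs^{2\beta}.
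\]
Hence $\|\sqrt{g_1}-\sqrt{f_0}\|_2\le Cs^\beta$.

{\it A finite mixture.} Let $d=\lceil\ell\rceil$ and cut $I$ into at most $Ca/(s\sqrt d)$ intervals of length at most $e^{-3}s\sqrt d$. By Carath\'eodory's theorem, we may replace $Q$ on each interval by a measure on at most $d$ points of its closure with the same moments of orders $0,\ldots,d-1$. The $d$th Hermite polynomial has second moment $d!$ under $\phi_1$, so $\|\phi_s^{(d)}\|_1\le s^{-d}\sqrt{d!}$. On each interval, the Taylor expansion of $\mu\mapsto\phi_s(\cdot-\mu)$ of degree $d-1$ therefore has $L_1$ remainder at most $(e^{-3}\sqrt d)^d/\sqrt{d!}\le m^{-2}$. Thus the replacement changes $g_1$ by at most $4m^{-2}$ in $L_1$.

Now add an atom of mass $m^{-2}$ at each multiple of $s$ in $I$, and call the resulting measure $Q'$. It has at most $Ca\sqrt\ell/s$ atoms, and the added mass is at most $1/m\le s^{2\beta}$. Since $\|\sqrt u-\sqrt v\|_2^2\le\|u-v\|_1$, we still have $\|\sqrt{\phi_s*Q'}-\sqrt{f_0}\|_2\le Cs^\beta$. In particular $|Q'(\mathbb R)^{1/2}-1|\le Cs^\beta$, so $P_*=Q'/Q'(\mathbb R)$ satisfies $h(g,f_0)\le Cs^\beta$. Every point of $I$ is within $s$ of an added atom, so $g\ge cm^{-2}/s\ge m^{-2}$ on $I$.
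\end{proof}

\subsection{Proof of Theorem \ref{sub}}

Write $\bX=(X_1,\ldots,X_m)$ for the subset and $W=W_2(\Pi_m(\cdot\mid\bX),\delta_{f_0})$.

{\it The denominator.} A cell that meets $I$ has length at least $1/\{(2a+1)R\}$, so (C0)(a) gives $\log(m/\alpha_k)\le C\ell^\kappa$ for it. Only the cells that contain an atom of $P_*$ contribute to $H(P_*)$. Moreover, $\nu(S_s)\ge c\,\Pi_\sigma(S_s)\ge e^{-C/s}$ by \eqref{power}, (C0)(b) and (C2). By \eqref{D},
\begin{equation}\label{Bstar}
\log B(P_*,s)\le C\ell^\kappa a\sqrt\ell/s\le CD.
\end{equation}
To compare $g\om$ with $f_0\om$ we truncate the likelihood ratio, in the spirit of \cite{ws}. Let $\rho=\min(f_0/g,m^3)$, which equals $f_0/g$ on $I$. On the whole line,
\[
f_0(\rho^{1/\ell}-1)\le(f_0-g)/\ell+4e^3(\sqrt{f_0}-\sqrt g)^2.
\]
Indeed, where $f_0>4g$ the left side is at most $e^3f_0\le4e^3(\sqrt{f_0}-\sqrt g)^2$. Where $f_0\le4g$, concavity bounds it by $f_0(\rho-1)/\ell=\{f_0-g+(f_0-g)^2/g\}/\ell$, and $(f_0-g)^2/g\le9(\sqrt{f_0}-\sqrt g)^2$.

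Integration gives $P_0\rho^{1/\ell}\le1+Cs^{2\beta}$. By Markov's inequality, $\prod_i\rho(X_i)\le\exp(2\ell^2+Cm\ell s^{2\beta})\le e^{CD}$ with probability at least $1-m^{-2}$. We combine this with Lemma \ref{dom} at $(P_*,s)$ and \eqref{Bstar}. With probability at least $1-2m^{-2}$,
\begin{equation}\label{evid}
\bX\in I^m\qquad\text{and}\qquad f_0\om(\bX)\le e^{CD}q(\bX).
\end{equation}

{\it The numerator.} For $f=f_{P,\sigma}$ write $h=h(f,f_0)$ and $\Lambda=f\om(\bX)/f_0\om(\bX)$. On the event \eqref{evid}, the posterior density $w=f\om(\bX)/q(\bX)$ satisfies $w\le e^{CD}\Lambda$. For $\sigma\in\Sigma$, Lemma \ref{dom} also gives $w\le B$, and hence $w\le e^{CD}B^\theta\Lambda^{1-\theta}$. By Jensen's inequality and $\theta h^2\le1$, on this event
\begin{equation}\label{jensen}
e^{\theta mW^2}\le\int e^{\theta mh^2}w\,d\Pi_J\le e^{CD}(Y_1+Y_2),
\end{equation}
where
\[
Y_1=\int_{\sigma\in\Sigma}B^\theta e^{\theta mh^2}\Lambda^{1-\theta}\,d\Pi_J,\qquad
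Y_2=e^m\,1\{\bX\in I^m\}\int_{\sigma\notin\Sigma}\Lambda\,d\Pi_J .
\]
H\"older's inequality gives $\int f^{1-\theta}f_0^\theta\le(\int\sqrt{ff_0})^{2\theta}\le e^{-\theta h^2}$. Thus $E\Lambda^{1-\theta}\le e^{-\theta mh^2}$, and $EY_1\le e^{CD}$ by Lemma \ref{mom}. Next, $\int_If\le\min(1,a/\sigma)$, so H\"older's inequality, (C2) and \eqref{power} give
\[
e^{-m}EY_2\le\nu\{(0,m^{-K})\}+\int_m^\infty(a/\sigma)^m\,\nu(d\sigma)\le\big(b_2e^{-C_2m^3}\big)^{1/J}+3(a/m)^m\le e^{-m}.
\]
By Markov's inequality, $Y_1+Y_2\le m^2(e^{CD}+1)$ with probability at least $1-m^{-2}$. Taking logarithms in \eqref{jensen}, we obtain $W^2\le CD/m=C\epsilon_m^2$ with probability at least $1-3m^{-2}$. \qed

\section*{Supplementary Material}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We give two examples in which (C1)--(C4) hold, $G$ has a positive continuous density, and \eqref{surate} fails. The notation is that of the Appendix. In both examples
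\[
f_0(x)\propto v(x)\Big\{3+\sum_{k\ge1}2^{-k/2}\cos(2^kx)\Big\},\qquad v(x)=\exp\{-(1+x^2)^{1/14}\}.
\]
The factor in braces is $1/2$-H\"older and bounded away from zero and infinity, and $(\log v)'$ is bounded. So (C3) holds with $\beta=1/2$, $\tau=1/7$ and $L=Cf_0$, and \eqref{surate} would give the rate $n^{-1/4}(\log n)^u$ for every $u>7/2$.

The Fourier transform of $v$ is $O(1/|\xi|)$, so that of $f_0$ is at least $c2^{-k/2}$ at $\xi=2^k$ for large $k$. If all $J$ draws have scale at least $\sigma_1\in[1/m,1]$, the transform of $\bar f$ is at most $e^{-\sigma_1^2\xi^2/2}$ in modulus. Taking $2^k\in[\ell/\sigma_1,2\ell/\sigma_1]$ then gives
\begin{equation}\label{fourier}
2h(\bar f,f_0)\ge\|\bar f-f_0\|_1\ge c(\sigma_1/\ell)^{1/2}.
\end{equation}
We also use a standard consequence of Fubini's theorem: for any set $F$ of parameters and any number $z$,
\begin{equation}\label{small}
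E\,\Pi_m(F\mid\bX)\le\Pr\{f_0\om(\bX)>e^zq(\bX)\}+e^z\,\Pi_J(F).
\end{equation}

\subsection{A bound on $\kappa$ is needed}

Let $G=\mathrm N(0,1)$ and let $\pi$ be inverse gamma. Then (C0) holds with $\kappa=14$, so that $s^2=\ell^{41/2}/m$ and $D=\ell^{43/2}/s$. Put $b=(\ell/100)^7$, so that $f_0\ge cm^{-1/100}$ on $[b/2,b]$. Place in $[b/2,b]$ a family of $2N$ disjoint intervals $U$ of length $s/\ell$, with $N\asymp b\ell/s$.

Consider $F=\{\sigma<s/\ell^2,\ h(f_{P,\sigma},f_0)\le m^{-1/8}\}$. If $\sigma<s/\ell^2$ and $P(U)<m^{-2}$, then $f_{P,\sigma}$ gives mass at most $2m^{-2}$ to the middle third of $U$. Any $N$ of these middle thirds have total $P_0$-mass at least $cm^{-1/100}$. Hence on $F$ at least $N$ of the intervals have $P(U)\ge m^{-2}$. For disjoint sets the Dirichlet moment formula gives $E\prod P(U)\le\prod G(U)$. By Markov's inequality and a union bound,
\[
\Pi_J(F)\le2\big(4m^2e^{-b^2/8}\big)^N\le\exp(-c\ell^{22}/s)=\exp(-c\sqrt\ell\,D).
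\]
By \eqref{evid} and \eqref{small}, $F$ has expected posterior mass at most $3m^{-2}$. By Theorem \ref{sub}, the set $\{h>m^{-1/8}\}$ has expected posterior mass at most $m^{-1/5}$. So with probability tending to one all $J$ draws have $\sigma\ge s/\ell^2$. By \eqref{fourier}, with probability tending to one,
\[
W_2(\overline\Pi_n,\delta_{f_0})\ge c(s/\ell^3)^{1/2}\asymp n^{-1/4}(\log n)^{31/8}.
\]
Since $31/8>7/2$, \eqref{surate} fails.

\subsection{Some regularity of $\pi$ is needed}

Let $G$ have density proportional to $v$, so that (C0)(a) holds with $\kappa=1$. Let $\Pi_0$ be an inverse gamma law, and let $\Pi_\sigma$ agree with $\Pi_0$ on $[1,\infty)$. For each $i\ge1$ and each dyadic interval $V\subset(0,1)$ of length $2^{-i}$, let $\Pi_\sigma$ spread mass $2^{-i}\Pi_0(V)$ uniformly over an interval of length $4^{-i}\exp(-e^{2^{i+1}})$ in the right half of $V$.

Then $\Pi_\sigma\{(0,x)\}\le\Pi_0\{(0,2x)\}$. Also, every subinterval of $(0,1)$ contains a dyadic interval of at least a quarter of its length. These two facts give (C2). On the other hand, $\{\pi>0\}\cap(0,x)$ has Lebesgue measure at most $\exp(-e^{1/x})$ for $x<1$. For $J\ge2$, H\"older's inequality therefore gives $\nu\{(0,1/(3\ell))\}\le e^{-m^3/2}$.

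Lemma \ref{dom} does not use (C0)(b), and at $(P,\sigma)=(\delta_0,1)$ it shows that $f_0\om\le e^{m^2}q$ on $I^m$. By \eqref{small}, with probability tending to one all $J$ draws have $\sigma\ge1/(3\ell)$. By \eqref{fourier}, $W_2(\overline\Pi_n,\delta_{f_0})\ge c/\log n$ with probability tending to one, so no polynomial rate holds.

\end{document}
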